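# Sparse Tolls in Single-Origin Networks and Violated Difference Constraints: Relaxation and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sparsest tolls that make a prescribed traffic flow, such as the system optimum, a user equilibrium. Suppose that the network has $m$ links and one origin, and that the travel times at the prescribed flow are integers at most $W$. For every fixed $\varepsilon>0$ and every rational $p\in[0,1]$, we give a deterministic polynomial-time algorithm that minimizes $\|u\|_p^p$ over these tolls within a factor $O(m^\varepsilon\log^{1+\varepsilon}(2W))$. The case $p=0$ is the minimum tollbooth problem. For polynomially bounded $W$, we obtain the factor $O(m^\varepsilon)$ in polynomial time and $m^{o(1)}$ in quasi-polynomial time. The algorithm applies more generally to minimizing the weight of violated inequalities in a system of integer difference constraints. In particular, it approximates the minimum length-bounded cut in an $n$-vertex graph with unit lengths within $O(n^\varepsilon)$, where the best previous factor known to us is $O(n^{2/3})$. The main tool is a new rounding theorem for locally consistent distributions of node potentials.

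**Keywords:** Minimum tollbooth problem, sparse solution, non-Lipschitz objective, difference constraints, length-bounded cut, approximation algorithm

**MSC2020 Classification:** 68W25, 90B20, 90C26, 90C35

## 1 Introduction

Tolls can steer selfish travelers to a flow of minimum total travel time, but every tolled link is costly to operate. Guo and Chen [14] model this conflict by adding a non-Lipschitz term $\tau\|u\|_p^p$ in the toll vector $u$ to the total travel time, with Wardrop's equilibrium conditions as complementarity constraints. Under suitable qualifications, the accumulation points of their method are stationary. In their experiment, a few tolls practically attain the system optimum. Stationarity does not tell us, however, how far the computed tolls are from the sparsest ones. In this paper, we give a global guarantee for the case where the flow to be enforced is prescribed.

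Let $(\mathcal V,\mathcal A)$ be a directed network with $m$ links, one origin from which every node is reachable, and fixed demands to any number of destinations. Let $\bar v$ be a feasible link flow, let $\bar t_a\ge0$ be the travel time of link $a$ at this flow, and let $\mathcal A^+:=\{a:\bar v_a>0\}$. A toll vector $u$ *enforces* $\bar v$ if there are node potentials $\pi$ such that

$$
\pi_j-\pi_i\le \bar t_a+u_a\quad \forall a=(i,j)\in\mathcal A,\qquad\text{with equality for } a\in\mathcal A^+. \tag{1.1}
$$

Equivalently, $\bar v$ is a user equilibrium under $u$ and no cycle has negative total cost. We consider the problem

$$
\min\ \|u\|_p^p:=\sum_{a\in\mathcal A}|u_a|^p\qquad\text{s.t.}\quad u \text{ enforces }\bar v, \tag{1.2}
$$

with or without the constraint $u\ge0$, where $p\in[0,1]$ and $0^0:=0$. We assume that (1.2) is feasible and denote its optimal value by $\mathrm{OPT}_p$. If $\bar v$ is the system optimum for nondecreasing differentiable link travel times, then marginal cost tolls are feasible.

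For the system optimum, with $p=0$ and $u\ge0$, problem (1.2) is the minimum tollbooth problem of Hearn and Ramana [17]. Bai, Hearn and Lawphongpanich [2] prove NP-hardness for multicommodity networks. Harks, Schäfer and Sieg [16] prove APX-hardness for a prescribed flow and give first approximation results. Basu, Lianeas and Nikolova [4] prove NP-hardness of approximation below the factor $1.1377$ for one origin-destination pair, and solve the problem exactly on series-parallel networks. See [15] for tolls with a restricted support and [19] for a recent account. We are not aware of a polynomial-time factor $O(m^{1-c})$ with $c>0$ for general single-origin networks, even with polynomially bounded integer travel times.

We approach (1.2) through a more general problem. Given a digraph $(V,E)$, integers $c_e$ and weights $w_e\in[0,\infty]$, consider

$$
\min_{\pi\in\mathbb R^V}\ \Phi(\pi):=\sum_{e=(i,j)\in E:\ \pi_j-\pi_i>c_e} w_e. \tag{1.3}
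$$

This is the problem of deleting arcs of minimum weight so that no negative cycle remains. Its parameterized complexity is studied in [11]. It contains the directed feedback set problems, which can be approximated within $O(\log n\log\log n)$ [10] and for which a recent preprint [22] proves that every constant factor is NP-hard. Much weaker guarantees are known for two other special cases. For the length-bounded edge cut problem with unit lengths, Baier et al. [3] give the factor $O(n^{2/3})$ and show that the natural linear relaxation has a gap of this order; see also [7, 20]. For the discrete time-cost tradeoff problem with a deadline, the factors in [9, 24] grow linearly with the depth of the project or with the largest duration.

We obtain the following results. Here $\varepsilon>0$ is any fixed number, and $W\ge1$ bounds the integers $|c_e|$ or $\bar t_a$.

- Problem (1.3) can be approximated within $O(N^\varepsilon\log(2W))$ in deterministic polynomial time, where $N:=|V|+|E|+3$. In quasi-polynomial time, $N^\varepsilon$ can be replaced by $\exp(O((\log N)^{2/3}(\log\log N)^{1/3}))$ (Theorem 4.1).

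- For one origin, integer travel times and rational $p\in[0,1]$, problem (1.2) can be approximated within $O(m^\varepsilon\log^{1+\varepsilon}(2W))$ in polynomial time. The computed tolls enforce $\bar v$ exactly (Theorem 5.1). For Bureau of Public Roads (BPR) travel times, where the system optimum may be irrational, we enforce it to any accuracy $\gamma$. The factor then depends polylogarithmically on $1/\gamma$ and on the magnitudes of the data (Corollary 5.1).

- Length-bounded cuts and time-cost tradeoffs with integer data and a length bound or deadline $L$ can be approximated within $O(N^\varepsilon\log(2L))$ in polynomial time. The bound or deadline is met exactly (Corollary 5.2).

The running time has exponent $O(1/\varepsilon)$, so these are results on approximability rather than practical methods. We do not treat the choice of a second-best flow in the model of [14]. Proposition 5.1 explains the restriction to one origin.

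Several ingredients are classical. Our relaxation is of Sherali–Adams type [23]. We use the sparse covers of [1, 21], distance functions as in Bourgain's embedding [6], and a shifting argument as in [18]. The outer loop follows scaling methods for shortest paths [12], which were combined with low-diameter decompositions in [5]. The new ingredient is the rounding in Theorem 3.1.

Section 2 reduces (1.2) to (1.3). Section 3 introduces the relaxation and proves the rounding theorem. Section 4 presents the approximation method, and Section 5 gives the applications.

### 1.1 Notation and terminology

Logarithms are to base 2 unless written $\ln$, and $y_+:=\max\{y,0\}$. Digraphs may have parallel arcs. For $U\subseteq V$, we let $E[U]$ be the set of arcs with both ends in $U$. If $\ell$ is a function on arcs, then $\ell(F)$ is its sum over an arc set $F$, and $\ell(P)$ is its sum along a walk $P$, counted with multiplicity. Square brackets refer only to the ends of a walk. If $P$ runs from $i$ to $j$, $g$ is a function on vertices and $D$ is a pseudometric, then

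$$
g[P]:=g(j)-g(i),\qquad D[P]:=D(i,j).
$$

The system $\pi_j-\pi_i\le c_e$, $e=(i,j)\in E$, is solvable if and only if no cycle has negative length. A solution is then obtained in polynomial time by letting $\pi_j$ be the least length of a possibly empty walk ending at $j$. It is integral if $c$ is, and its values lie in $[1-|V|,0]$ if $c\ge-1$.

The following lemma is standard [1, 6, 21]. We include a proof to fix the constants.

**Lemma 1.1** *Let $(U,D)$ be a pseudometric space with fewer than $2^\lambda$ points, where $\lambda$ is a positive integer, and let $\delta>0$. The following can be computed in polynomial time.*

*(i) Subsets of $U$, called charts, such that every closed ball of radius $\delta$ lies in a chart, every point lies in at most $\lambda$ charts, and every chart has a center within distance $2\lambda\delta$ of all its points.*

*(ii) At most $2\lambda^2$ functions $h:U\to\mathbb R$, each 1-Lipschitz, such that $D(i,j)\ge4\lambda\delta$ implies $h(j)-h(i)\ge\delta$ for one of them.*

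**Proof.** We partition $U$ into clusters in rounds. At the start of a round, let $R$ be the set of points not yet in a cluster. Choose $z\in R$, put $R_s:=\{i\in R:D(z,i)\le2s\delta\}$, and take the least integer $s\ge0$ with $|R_{s+1}|\le2|R_s|$. Then $2^s\le|R_s|$, so $s\le\lambda-1$. Make $R_s$ a cluster with center $z$, remove $R_{s+1}$ from $R$, and repeat until $R$ is empty.

Each round puts at least half of the remaining points into clusters, so there are at most $\lambda$ rounds. Clusters from the same round are more than $2\delta$ apart. Hence the closed $\delta$-neighborhoods of the clusters satisfy (i).

For (ii), label the clusters by distinct strings of $\lambda$ bits. For each round, bit position and bit value, let $h$ be the distance to the union of the corresponding clusters, if this union is nonempty. Suppose that $D(i,j)\ge4\lambda\delta$. The cluster of $i$ has diameter at most $4(\lambda-1)\delta$, so it is more than $\delta$ away from $j$. At most one other cluster of the same round is within $\delta$ of $j$. Choose a bit that distinguishes these two clusters, or any bit if there is no such other cluster. This gives a function with $h(i)=0$ and $h(j)>\delta$. ∎

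## 2 Sparse tolls and difference constraints

To allow for inexact data, suppose that we are given integers

$$
0\le t_a^-\le\bar t_a\le t_a^+\le W\qquad\forall a\in\mathcal A. \tag{2.1}
$$

For integer travel times we take $t^-=t^+=\bar t$.

**Proposition 2.1** *Let $p\in[0,1]$ be rational. One can construct in polynomial time an instance of* (1.3) *on $\mathcal V$, with $O(m\log(2mW))$ arcs and $|c_e|=O(mW)$, that has the following properties.*

*(i) Its optimal value is at most $\mathrm{OPT}_p$.*

*(ii) Every integer $\pi$ with $\Phi(\pi)<\infty$ yields a toll vector $u$ with $\|u\|_p^p\le4\Phi(\pi)$ that satisfies* (1.1) *with $\bar t$ replaced by some $\tilde t\in[t^-,t^+]$. If* (1.2) *requires nonnegative tolls, then $u\ge0$.*

**Proof.** For $a=(i,j)$, define the *excesses*

$$
y_a^+:=\pi_j-\pi_i-t_a^+\quad(a\in\mathcal A),\qquad y_a^-:=t_a^--\pi_j+\pi_i\quad(a\in\mathcal A^+).
$$

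At most one excess of each link is positive. Put $Y:=(m+1)W$, $\omega_{-1}:=0$ and $\omega_s:=2^{\lfloor sp\rfloor}$ for $s\ge0$. For each excess $y$, introduce the constraint $y\le Y$ with infinite weight, and the constraints

$$
y\le2^s-1\quad\text{with weight }\omega_s-\omega_{s-1},\qquad s=0,\dots,\lfloor\log Y\rfloor .
$$

If $u\ge0$ is required, add the constraints $y_a^-\le0$ with infinite weight. All of these are difference constraints. An excess $y\le0$ violates none of them. For an integer excess $y\in[1,Y]$, the violated finite weights sum to

$$
\omega_{\lfloor\log y\rfloor}\in[y^p/4,\ y^p]. \tag{2.2}
$$

To prove (ii), put $u_a:=(y_a^+)_+-(y_a^-)_+$, omitting the second term for $a\notin\mathcal A^+$. Let $\tilde t_a$ be the projection of $\pi_j-\pi_i$ onto $[t_a^-,t_a^+]$ for $a\in\mathcal A^+$, and let $\tilde t_a:=t_a^+$ otherwise. Then (1.1) holds for $\tilde t$, and (2.2) gives the bound on $\|u\|_p^p$.

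To prove (i), let $u$ be feasible for (1.2) with potentials $\pi$. Then $y_a^+\le u_a$ and $y_a^-\le-u_a$. Hence the sum of $(y_+)^p$ over all excesses is at most $\|u\|_p^p$, and $y_a^-\le0$ if $u\ge0$.

If two consecutive values taken by $\pi$ differ by more than $W$, lower all values above this gap by the same amount until the gap equals $W$. The positive part of no excess increases. We may therefore assume that all excesses are at most $Y$.

Now replace $\pi_i$ by $\lfloor\pi_i+\vartheta\rfloor$, where $\vartheta$ is uniform on $[0,1)$. Each excess $y$ becomes a random variable in $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$. The constraints of infinite weight remain satisfied. By concavity of $y^p$ on $[0,\infty)$, the expected sum of $(y_+)^p$ does not increase. Thus (2.2) proves (i). ∎

## 3 Relaxed problems and their rounding

Throughout this section, $(V,E)$ has finite weights $w\ge0$, $N\ge|V|+|E|+3$, and $k$ is an integer with $1\le k\le\log N$. Define

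$$
\lambda:=\max\{64,\lfloor\log N\rfloor+1\},\quad B:=\lambda^5,\quad \Lambda:=\lceil N^{3/k}\rceil,\quad \theta:=B^{-k-2},\quad K:=B^{k+5}\Lambda .
$$

Then

$$
\theta K=B^3\Lambda,\qquad \log K\le5(\lambda+5)\log\lambda+3\lambda+1\le\lambda^2. \tag{3.1}
$$

Suppose that every arc has a length $\ell_e\ge0$ and a value $x_e\ge N^{-2}$. For $U\subseteq V$, put

$$
\operatorname{vol}(U):=\sum_{e\in E[U]}w_ex_e .
$$

**Definition 3.1** *(i) A field $\psi$ of order $r$ on $U\subseteq V$ assigns to each $S\subseteq U$ with $|S|\le r$ a finitely supported distribution of $(\psi_i)_{i\in S}\in\mathbb Z^S$, such that these distributions are consistent under taking marginals.*

*(ii) The field is admissible if $\Pr(\psi_j-\psi_i>\ell_e)\le x_e$ for all $e=(i,j)\in E[U]$.*

*(iii) It has type $(\rho,q)$, where $\rho>0$ and $0<q\le1$, if $|\psi_i|\le\rho$ and $\Pr(\psi_i\ne0)\le q$ for all $i\in U$.*

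No joint distribution of all the variables is assumed. For a field of order at least 3, define

$$
\mu(i):=\mathbb E\psi_i,\qquad D(i,j):=\mathbb E|\psi_i-\psi_j|,\qquad \chi(e):=\Pr(\psi_i\ne\psi_j)\ \text{ for } e=(i,j).
$$

Then $D$ is a pseudometric, and $\chi(e)\le D[e]$ by integrality. If the field is admissible and has type $(\rho,q)$, then

$$
\mu[e]+D[e]=2\,\mathbb E(\psi_j-\psi_i)_+\le4q\ell_e+4\rho x_e. \tag{3.2}
$$

Indeed, $\psi_j-\psi_i$ is nonzero with probability at most $2q$, exceeds $\ell_e$ with probability at most $x_e$, and never exceeds $2\rho$.

We use one operation on fields. Let $z\in U$, and let $T:\mathbb Z\to\mathbb Z$ be nondecreasing and 1-Lipschitz. Then $\psi_i':=T(\psi_i-\psi_z)$ defines a field whose order is smaller by one. Since $(\psi_j'-\psi_i')_+\le(\psi_j-\psi_i)_+$, this operation preserves admissibility and does not increase $D$.

The next theorem deletes arcs so that every remaining walk is long compared with the increase of $\mu$ along it. In the proof, we subtract the value at a nearby center and split the difference into bands according to its magnitude. The lowest band has a small range, and the other bands are rarely nonzero. Rounding a rare band is more expensive, but it also yields proportionally more length. We therefore round it only inside thin slabs. Each step divides $q\rho$ by at least $\Lambda$, while the loss in cost and length does not depend on $\Lambda$.

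**Theorem 3.1** *Let $0\le r\le k$, and let $\psi$ be an admissible field on $U$ of order $r+3$ and type $(\rho,q)$ with $q\rho<\Lambda^r/N^2$. Put $b_r(e):=\frac12(\chi(e)-2r/B)_+$. Then one can construct $F\subseteq E[U]$ with*

$$
w(F)\le K^3B^{(k+6)r}\operatorname{vol}(U)/q \tag{3.3}
$$

*such that every walk $P$ in $(U,E[U]\setminus F)$ satisfies*

$$
\mu[P]+B^{-r}D[P]+b_r(P)\le B^{2r}q\,\ell(P)+q\rho/K. \tag{3.4}
$$

**Proof.** We use induction on $r$. Let $r=0$. If $\rho<1$, then $\psi=0$ and we take $F=\emptyset$. Otherwise $q<N^{-2}\le x_e$ for all arcs, and we take $F=E[U]$. In both cases (3.3) holds and the left side of (3.4) is zero.

Now let $r\ge1$, and put

$$
\delta:=q\rho/K,\qquad \eta:=B^{-r},\qquad A:=K^3B^{(k+6)(r-1)},\qquad C:=B^{2(r-1)} .
$$

The set $F$ is the union of all arcs deleted below. We call a walk *surviving* if it avoids $F$.

*Step 1: charts and bands.* Delete all arcs of $E[U]$ with $x_e>q/K^3$. Their weight is at most $K^3\operatorname{vol}(U)/q$, and every other arc satisfies

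$$
\rho x_e\le\delta/K^2. \tag{3.5}
$$

Apply Lemma 1.1(i) to $(U,D)$ and $\delta$. We carry out the following construction, including Steps 2 and 3, for each chart $U'$. Let $z$ be its center and put $X_i:=\psi_i-\psi_z$ for $i\in U'$. Then $|X_i|\le2\rho$ and $\mathbb E|X_i|\le2\lambda\delta\le B\delta$.

Put $\rho_s:=2^sB^2\rho/K$, and let $S$ be the least integer with $\rho_S\ge2\rho$. Then

$$
S\ge1,\qquad 2^S<4K/B^2,\qquad \rho_S<4\rho,\qquad S+1\le B,
$$

where the last inequality follows from (3.1). Markov's inequality gives

$$
\Pr(|X_i|>\rho_s)\le B\delta/\rho_s=2^{-s}q/B. \tag{3.6}
$$

Let $T_s$ be the projection onto $[-\lfloor\rho_s\rfloor,\lfloor\rho_s\rfloor]$, and define the *bands*

$$
\psi_i^0:=T_0(X_i),\qquad \psi_i^s:=T_s(X_i)-T_{s-1}(X_i)\quad(s=1,\dots,S).
$$

Each band is a nondecreasing 1-Lipschitz function of $X_i$, so it is an admissible field on $U'$ of order $r+2$. Denote its associated quantities by $\mu^s$, $D^s$ and $\chi^s$. Since the bands sum to $X_i$, every walk $P$ in $U'$ satisfies

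$$
\mu[P]=\sum_{s=0}^S\mu^s[P],\qquad D[P]\le\sum_{s=0}^SD^s[P]. \tag{3.7}
$$

If $\psi_i^0\ne0$, then $\psi_i\ne0$ or $\psi_z\ne0$. If $s\ge1$ and $\psi_i^s\ne0$, then $|X_i|>\rho_{s-1}$, because $X_i$ is an integer. By (3.6), band $s$ therefore has type $(\rho_s,q_s)$, where

$$
q_0:=\min\{1,2q\},\qquad q_s:=2^{-s}q\quad(s\ge1).
$$

We have $q_0\rho_0\le2B^2\delta$ and $q_s\rho_s=B^2\delta$ for $s\ge1$. Since $2B^2\delta\le q\rho/\Lambda$, the induction hypothesis applies to every band on every subset of $U'$.

*Step 2: the lowest band.* Apply the induction hypothesis to $\psi^0$ on $U'$ and delete the resulting arcs. Since $q_0\ge q$, their weight is at most $A\operatorname{vol}(U')/q$. By (3.6), we have $\chi^0(e)\ge\chi(e)-2/B$. Using also $2B^2/K\le\theta$, we obtain for every surviving walk $P$ in $U'$

$$
\mu^0[P]+2\eta D^0[P]+b_r(P)\le2Cq\,\ell(P)+\theta\delta. \tag{3.8}
$$

*Step 3: the other bands.* Fix $s\ge1$. Let $\mathcal H$ consist of the zero function and the functions given by Lemma 1.1(ii) for $(U',D^s)$ with the parameters $2^l\theta\delta/(4\lambda)$, $l=0,\dots,\lambda^2$. Then

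$$
|\mathcal H|\le1+2\lambda^2(\lambda^2+1)\le B.
$$

On $U'$ we have $D^s\le D\le2B\delta\le2^{\lambda^2}\theta\delta$ by (3.1). Thus $D^s[P]\ge\theta\delta$ implies $h[P]\ge D^s[P]/(8\lambda)$ for some $h\in\mathcal H$. If $D^s[P]<\theta\delta$, we use $h=0$. Since $B\ge16\lambda$, for every walk $P$ in $U'$ there is $h\in\mathcal H$ such that

$$
2\eta D^s[P]\le B\eta\,h[P]+\theta\delta. \tag{3.9}
$$

Put $H:=\min\{2^s,\Lambda\}$ and $\sigma:=\theta\delta/H$. By (3.1) and the bound on $2^S$,

$$
\sigma\ge B^3\delta/K,\qquad \frac{q}{4B^{k+3}}\le Hq_s\le q. \tag{3.10}
$$

For each $h\in\mathcal H$, let $g:=\mu^s+B\eta h$, and partition $U'$ into $H$ classes according to $\lfloor g(i)/\sigma\rfloor$ modulo $H$. Let $Z$ be a class of least volume, so that $\operatorname{vol}(Z)\le\operatorname{vol}(U')/H$. Apply the induction hypothesis to $\psi^s$ on $Z$ and delete the resulting arcs. Their weight is at most

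$$
\frac{A\operatorname{vol}(U')}{Hq_s}\le4B^{k+3}A\operatorname{vol}(U')/q. \tag{3.11}
$$

Since $h$ is 1-Lipschitz for $D^s$ and $B\eta=B^{-(r-1)}$, every surviving walk $Q$ in $Z$ satisfies

$$
g[Q]\le Cq_s\ell(Q)+B^2\delta/K. \tag{3.12}
$$

Moreover, (3.2) for $\psi^s$, together with (3.5) and $\rho_s<4\rho$, shows that every surviving arc $e$ in $U'$ satisfies

$$
g[e]\le4q_s\ell_e+16\delta/K^2. \tag{3.13}
$$

The class $Z$ is the preimage under $g$ of a family of disjoint intervals $[y,y+\sigma)$ with spacing $H\sigma=\theta\delta$. Let $P$ be a surviving walk in $U'$ from $i$ to $j$, and let $J$ be the number of these intervals with $g(i)<y$ and $g(j)\ge y+\sigma$. Then

$$
g[P]\le(J+2)\theta\delta. \tag{3.14}
$$

For each of these $J$ intervals, take the first vertex of $P$ with $g\ge y+\sigma$ and the last preceding vertex with $g<y$. The subwalk between them is either a single arc, or consists of an entering arc, a possibly empty inner walk whose vertices have $g$-values in the interval, and a leaving arc. Call the single, entering and leaving arcs *boundary arcs*. The width $\sigma$ equals the increase of $g$ on the inner walk plus the parts of the increases on the boundary arcs that lie in the interval.

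Sum this identity over the $J$ intervals. The inner walks lie in $Z$ and occupy disjoint parts of $P$. There are at most $2J$ occurrences of boundary arcs in $P$. One occurrence may serve several intervals, but these are disjoint, so its total contribution is at most its increase of $g$. By (3.12) and (3.13),

$$
J\sigma\le(C+4)q_s\ell(P)+J\left(B^2\delta/K+32\delta/K^2\right).
$$

The last parenthesis is at most $\sigma/2$ by (3.10). Hence

$$
J\theta\delta=JH\sigma\le2(C+4)Hq_s\ell(P)\le10Cq\,\ell(P).
$$

This holds for every $h\in\mathcal H$. Choosing $h$ as in (3.9) and using (3.14), we obtain for every surviving walk $P$ in $U'$

$$
\mu^s[P]+2\eta D^s[P]\le10Cq\,\ell(P)+3\theta\delta. \tag{3.15}
$$

*Step 4: arbitrary walks.* Sum (3.8) and (3.15) over the at most $B$ bands. By (3.7) and $10BC\le B^{2r}$, every surviving walk contained in a chart satisfies

$$
\mu[P]+2\eta D[P]+b_r(P)\le B^{2r}q\,\ell(P)+3B\theta\delta. \tag{3.16}
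$$

For any surviving arc $e$ of $E[U]$, we have $b_r(e)\le D[e]/2$ and $2\eta\le1/2$. Thus (3.2) and (3.5) give

$$
\mu[e]+2\eta D[e]+b_r(e)\le4q\ell_e+4\delta/K^2\le B^{2r}q\ell_e+B\theta\delta. \tag{3.17}
$$

Now let $P$ be any surviving walk in $U$. Split it into consecutive pieces, ending a piece as soon as it reaches a vertex at $D$-distance at least $\delta$ from its first vertex. This produces complete pieces and a final, possibly empty, remainder.

A complete piece $Q$ without its last arc lies in a ball of radius $\delta$, and hence in a chart. By (3.16), (3.17) and the triangle inequality,

$$
\mu[Q]+2\eta D[Q]+b_r(Q)\le B^{2r}q\,\ell(Q)+4B\theta\delta.
$$

Since $4B\theta\le B^{-k}\le\eta$ and $D[Q]\ge\delta$, the error term can be absorbed:

$$
\mu[Q]+\eta D[Q]+b_r(Q)\le B^{2r}q\,\ell(Q).
$$

The remainder lies in a chart and satisfies (3.16), with error at most $\delta$. Summing these inequalities and using the triangle inequality again proves (3.4).

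*Step 5: the weight.* The volumes of the charts sum to at most $\lambda\operatorname{vol}(U)$. For each chart we used the induction hypothesis at most $B^2$ times, each time at a cost bounded by the right side of (3.11). Therefore

$$
w(F)\le\left(K^3+4\lambda B^{k+5}A\right)\operatorname{vol}(U)/q\le B^{k+6}A\operatorname{vol}(U)/q,
$$

which is (3.3). ∎

We now apply the theorem to a linear relaxation of (1.3) in which all lengths are at least $-1$.

**Proposition 3.1** *Let $\hat c\in\mathbb Z^E$ with $\hat c\ge-1$, and let $\hat\Phi$ be the optimal value of* (1.3) *for $\hat c$. Put*

$$
\ell_e:=(\hat c_e)_+,\qquad \alpha:=K^3B^{k(k+6)}+2,\qquad \beta:=8B^{2k}.
$$

*In time $N^{O(k)}$ times a polynomial in the input length, one can compute $F\subseteq E$ with $w(F)\le\alpha(\hat\Phi+w(E)/N^2)$ such that every cycle $Z$ in $E\setminus F$ satisfies*

$$
|\{e\in Z:\hat c_e=-1\}|\le\beta\,\ell(Z). \tag{3.18}
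$$

**Proof.** Solve the problem

$$
\begin{array}{ll}
\min&\displaystyle\sum_{e=(i,j)\in E}w_e\Pr(\psi_j-\psi_i>\hat c_e)\\[2mm]
\text{s.t.}&\psi\text{ is a field of order }k+3\text{ on }V\text{ with values in }\{0,\dots,|V|-1\}.
\end{array} \tag{3.19}
$$

This is a linear program in the local probabilities, with $N^{O(k)}$ variables and constraints. By Section 1.1, the constraints satisfied by an optimal solution of (1.3) have a solution in $\{0,\dots,|V|-1\}^V$. Hence the value of (3.19) is at most $\hat\Phi$.

For an optimal field, put $x_e:=\max\{N^{-2},\Pr(\psi_j-\psi_i>\hat c_e)\}$. Then $\operatorname{vol}(V)\le\hat\Phi+w(E)/N^2$. The field is admissible and has type $(|V|,1)$, and $|V|<N\le\Lambda^k/N^2$. Let $F$ consist of the arcs given by Theorem 3.1 with $r=k$, together with the arcs having $x_e\ge1/2$. This gives the stated weight.

If $e\notin F$ and $\hat c_e=-1$, then $\chi(e)\ge1-x_e>1/2$. Since $2k/B\le1/4$, we get $b_k(e)\ge1/8$. Let $Z$ be a cycle in $E\setminus F$. Apply (3.4) to the closed walk that traverses $Z$ exactly $T$ times, divide by $T$, and let $T\to\infty$. We obtain $b_k(Z)\le B^{2k}\ell(Z)$, which proves (3.18).

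The recursion in Theorem 3.1 has depth $k$, and each call makes at most $NB^2$ further calls. Every field that occurs is computed from the distributions in (3.19) by summation. All other operations are polynomial in the size of these distributions. This gives the running time. ∎

## 4 An approximation method

Proposition 3.1 removes only those cycles whose negative part greatly exceeds their positive part. Applied to reduced lengths, however, it improves the lower bound on the mean length of all cycles by a fixed factor. Repeating this step leads to an exactly feasible system.

We assume that (1.3) has a finite optimal value $\Phi^*$, that its finite weights are rational, and that $|c_e|\le W$. Let $N:=|V|+|E|+3$.

**Algorithm 4.1** *Choose an integer $k$ with $1\le k\le\log N$.*

*(i) Among $0$ and the finite weights, find the least number $\omega$ such that the arcs of weight greater than $\omega$ contain no negative cycle. Put $F^0:=\{e:w_e\le\omega\}$, $w_e':=\min\{w_e,N\omega\}$, $F:=\emptyset$ and $\Delta:=W$.*

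*(ii) Find $\pi$ such that $c_e^\pi:=c_e+\pi_i-\pi_j\ge-\Delta$ for all $e=(i,j)\in E\setminus F$, and put*

$$
\hat c_e:=\max\{-1,\lceil2c_e^\pi/\Delta\rceil\}.
$$*(iii) Apply Proposition 3.1 to $(V,E\setminus F)$ with lengths $\hat c$ and weights $w'$, and add the resulting arcs to $F$. Replace $\Delta$ by $(1-1/(2\beta))\Delta$. If $\Delta\ge1/N$, return to (ii).*

*(iv) Delete whichever of $F$ and $F^0$ has smaller weight $w$, and output an integer solution of the remaining constraints.*

**Theorem 4.1** *Algorithm 4.1 runs in time $N^{O(k)}$ times a polynomial in the input length, and outputs an integer vector $\pi$ with*

$$
\Phi(\pi)\le N^{9/k}(\log N)^{O(k^2)}\log(2W)\,\Phi^*. \tag{4.1}
$$

*In particular, problem* (1.3) *has deterministic approximation algorithms with*

*(i) factor $O(N^\varepsilon\log(2W))$ and polynomial running time, for every fixed $\varepsilon>0$;*

*(ii) factor $\exp(O((\log N)^{2/3}(\log\log N)^{1/3}))\log(2W)$ and quasi-polynomial running time.*

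**Proof.** The potential in Step (ii) exists exactly when every cycle in $E\setminus F$ has mean length at least $-\Delta$. This is true initially. Suppose that it is true at the start of an iteration. The definition of $\hat c$ and the inequality $c^\pi\ge-\Delta$ give

$$
\frac\Delta2(\hat c_e-1)\le c_e^\pi\le\frac\Delta2\hat c_e. \tag{4.2}
$$

Let $Z$ be a cycle that remains after Step (iii), and let $n_+$ be the number of its arcs with $\hat c_e\ge0$. By (3.18), we have $|Z|\le\beta(\ell(Z)+n_+)$. Since $c(Z)=c^\pi(Z)$, it follows that

$$
c(Z)+\Delta|Z|\ge\frac\Delta2\sum_{e\in Z}(\hat c_e+1)=\frac\Delta2\bigl(\ell(Z)+n_+\bigr)\ge\frac{\Delta}{2\beta}|Z|,
$$

where $\Delta$ is the value before the update. Thus the property is preserved.

The loop ends after at most $1+2\beta\ln(NW)$ iterations. At that point every remaining simple cycle has length greater than $-1$, and hence nonnegative length. So Step (iv) is well defined. Each potential is computed by a shortest path calculation from the original lengths and the current $\Delta$. Together with $\beta=N^{O(k)}$, this bounds the bit lengths and gives the running time.

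It remains to bound the weight. Let $F^*$ be the set of constraints violated by an optimal solution. If $\omega>0$, the minimality of $\omega$ shows that $F^*$ contains an arc of weight at least $\omega$. Hence $\omega\le\Phi^*$ and $w'(E)/N^2\le\Phi^*$.

By the second inequality in (4.2), a cycle that is negative for $\hat c$ is also negative for $c$, and so meets $F^*$. Consequently $\hat\Phi\le\Phi^*$ in every iteration, and

$$
w'(F)\le2\alpha\bigl(1+2\beta\ln(NW)\bigr)\Phi^*.
$$

If $w(F)\ne w'(F)$, then $w'(F)\ge N\omega\ge w(F^0)$. In either case, $\Phi(\pi)\le w'(F)$. Since $\alpha\beta\le N^{9/k}B^{O(k^2)}$, we obtain (4.1).

For (i), take $k=\lceil10/\varepsilon\rceil$ and solve the instances with $\log N<k$ by enumerating arc sets. For (ii), take $k=\lceil(\log N/\log\log N)^{1/3}\rceil$. ∎

The factor $\log(2W)$ comes only from the number of iterations. We do not know whether it can be removed.

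## 5 Applications

### 5.1 Sparse road tolls

**Theorem 5.1** *Consider a network with $m$ links and one origin, and a prescribed flow whose link travel times are integers in $[0,W]$. Let $p\in[0,1]$ be rational, and suppose that* (1.2) *is feasible, with or without the constraint $u\ge0$. For every fixed $\varepsilon>0$, one can compute in deterministic polynomial time a feasible toll vector with*

$$
\|u\|_p^p\le O\bigl(m^\varepsilon\log^{1+\varepsilon}(2W)\bigr)\,\mathrm{OPT}_p. \tag{5.1}
$$

*If $W$ is polynomially bounded in $m$, then the factor $\exp(O((\log m)^{2/3}(\log\log m)^{1/3}))$ is attained in quasi-polynomial time. The implied constants do not depend on $p$.*

**Proof.** Apply Theorem 4.1 to the instance in Proposition 2.1 with $t^-=t^+=\bar t$. This instance has $N=O(m\log(2mW))$ and lengths $O(mW)$ in absolute value. Using $\varepsilon/2$ in Theorem 4.1(i) gives (5.1), and Theorem 4.1(ii) gives the second assertion. ∎

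Reversing all links gives the same result for networks with a single destination. We next consider BPR functions, which are used in [14] with degree $d=4$.

**Corollary 5.1** *Fix $\varepsilon>0$ and an integer $d\ge1$. Consider a single-origin network with rational data and travel times $t_a(v_a)=t_a^0+b_av_a^d$, where $t_a^0\ge0$ and $b_a>0$. Let $\kappa\ge2$ bound the total demand and all $t_a^0$, $b_a$ and $1/b_a$. Let $\bar v$ be the system optimum, let $p\in[0,1]$ be rational, and let $\mathrm{OPT}_p$ refer to nonnegative tolls enforcing $\bar v$ exactly. For $\gamma\in(0,1)$, one can compute $u\ge0$, in time polynomial in the input length and $\log(\kappa/\gamma)$, such that*

$$
\|u\|_p^p\le O\bigl(m^\varepsilon\log^{1+\varepsilon}(\kappa/\gamma)\bigr)\,\mathrm{OPT}_p
$$

*and the user equilibrium $v$ under $u$ satisfies $\|v-\bar v\|_\infty\le\gamma$.*

**Proof.** Put $\zeta:=\gamma^{d+1}/(3m\kappa^2)$. For $y,z\ge0$ we have

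$$
y^{d+1}-z^{d+1}-(d+1)z^d(y-z)\ge|y-z|^{d+1}.
$$

Hence the total travel time of any feasible flow $v'$ exceeds the optimum by at least $\|v'-\bar v\|_\infty^{d+1}/\kappa$. Convex minimization by the ellipsoid method [13] therefore determines every $\bar t_a$ within $\zeta$ in polynomial time.

Measuring time in units of $\zeta$, we obtain intervals (2.1) of width at most 3, with $\log W=O(\log(m\kappa/\gamma))$. This change of units does not affect approximation factors. Proposition 2.1 and Theorem 4.1 give $u\ge0$ with the asserted bound. In the original units, $u$ satisfies (1.1) for some $\tilde t$ with $\|\tilde t-\bar t\|_\infty\le3\zeta$.

By (1.1) and flow conservation, $(\tilde t+u)^T(v-\bar v)\ge0$. The equilibrium condition for $v$ gives $(t(v)+u)^T(v-\bar v)\le0$. Since all link flows lie in $[0,\kappa]$, it follows that

$$
\kappa^{-1}\|v-\bar v\|_\infty^{d+1}\le(t(v)-\bar t)^T(v-\bar v)\le(\tilde t-\bar t)^T(v-\bar v)\le3\zeta m\kappa .
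$$

Thus $\|v-\bar v\|_\infty\le\gamma$. ∎

With several origins, each origin needs its own potential. The following reduction shows that this is a real obstacle. Recall that the directed multicut problem asks for the fewest arcs meeting all $s_i$–$t_i$ paths for given pairs $s_i\ne t_i$.

**Proposition 5.1** *Directed multicut reduces in polynomial time, with the same optimal value and approximation factor, to the minimum tollbooth problem with a given system optimum, arbitrarily many origins and nondecreasing affine travel times.*

**Proof.** Give the $m_0$ arcs of the multicut instance travel time zero. For each pair $i$, add nodes $o_i$ and $d_i$ and three bundles of $m_0+1$ parallel links. The links from $o_i$ to $s_i$ have time $t(v)=v$, those from $t_i$ to $d_i$ have time $0$, and those from $o_i$ to $d_i$ have time $2$. The demands from $o_i$ to $s_i$ and from $o_i$ to $d_i$ both equal $m_0+1$.

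Route one unit on every link leaving $o_i$. Each of these links has marginal cost 2, so this flow is system optimal. A unit toll on each arc of a multicut makes it an equilibrium.

Conversely, suppose that tolls on at most $m_0$ links make this flow an equilibrium. Every bundle contains an untolled link. The used untolled link from $o_i$ to $d_i$ costs 2, whereas an untolled $s_i$–$t_i$ path would give a route of cost 1. Hence the tolled original arcs form a multicut. If more than $m_0$ links are tolled, take all original arcs as the multicut. ∎

Chuzhoy and Khanna [8] prove, by randomized polynomial-time reductions, that directed multicut is NP-hard to approximate within $2^{\Omega(\log^{1-\varepsilon}n)}$ for every fixed $\varepsilon>0$. Hence the quasi-polynomial guarantee in Theorem 5.1 cannot be extended to arbitrarily many origins unless every problem in NP has a randomized quasi-polynomial algorithm.

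### 5.2 Length-bounded cuts and time-cost tradeoffs

In the *length-bounded cut problem*, a directed or undirected graph has nonnegative integer lengths and nonnegative rational weights. We delete edges of minimum weight so that the distance from $s$ to $t\ne s$ is at least a given integer $L\ge1$.

In the *discrete time-cost tradeoff problem*, the arcs of an acyclic project network from $s$ to $t$ are activities. Each has a list of options, consisting of a nonnegative integer duration and a nonnegative rational cost. We select options of minimum total cost so that the project meets an attainable integer deadline $L\ge1$.

**Corollary 5.2** *For every fixed $\varepsilon>0$, both problems can be approximated within $O(N^\varepsilon\log(2L))$ in deterministic polynomial time, where $N$ counts the vertices, edges and options. In particular, the length-bounded cut problem with unit lengths on $n$ vertices can be approximated within $O(n^\varepsilon)$.*

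**Proof.** For a directed cut instance, truncate the lengths at $L$ and add an arc from $t$ to $s$ with length $-L$ and infinite weight. An arc set of finite weight meets all negative cycles exactly when it is a feasible cut. An undirected edge is replaced by two opposite arcs, which loses a factor of at most 2. With unit lengths, we may assume that $L\le n$ and merge parallel edges.

For a project, discard dominated options and options longer than $L$. Suppose that activity $(i,j)$ has durations $d_1>\dots>d_h$ and costs $f_1<\dots<f_h$. Introduce the constraints $\pi_i-\pi_j\le-d_l$ with weight $f_{l+1}-f_l$ for $l<h$, and with infinite weight for $l=h$. Add $\pi_t-\pi_s\le L$ with infinite weight. For event times $\pi$, the cheapest compatible options cost $\Phi(\pi)$ plus the fixed nonnegative sum of the costs $f_1$.

Both assertions now follow from Theorem 4.1(i). ∎
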